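\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SPT}{\mathrm{SPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\CF}{\textsc{Cut-and-Flush}}

\title{Constant-Competitive Non-Clairvoyant Scheduling\\ on Parallel Machines with Classification Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the non-preemptive scheduling of jobs of unknown length on $m$ identical machines, with the objective of minimizing the sum of completion times. As in the model of Dugois, Fagnon and Lucarelli, the scheduler is given only the class that a classifier predicts for each job, and the confusion matrix of the classifier on the instance. Their work treats one machine and gives no competitive ratio. We prove that this information is enough for a constant ratio on any number of machines. When the jobs of each predicted class come in random order, a polynomial-time adaptive algorithm is within a constant factor, in expectation, of an optimal schedule that follows the same orders but knows every processing time. The constant is independent of the numbers of jobs, classes and machines, and of the processing times. As a consequence, a single algorithm attains, for every confusion matrix and up to a constant factor, the best randomized competitive ratio that this matrix allows against the unconstrained clairvoyant optimum. Adaptivity is essential: we show that the worst-case gap between non-adaptive and adaptive algorithms is $\Theta(m)$.

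\bigskip\noindent\textbf{Keywords:} Scheduling, Parallel Machines, Non-Clairvoyant, Confusion Matrix, Adaptivity Gap
\end{abstract}

\section{Introduction}

A scheduler that does not know processing times usually protects itself by preemption: a job that turns out to be long is interrupted and the others go ahead~\cite{MPT}. Without preemption, one long job can delay all the others, and no constant competitive ratio is possible for the sum of completion times. Some information about the jobs is therefore needed. The classical choice is a probability distribution for each job. On parallel machines, however, the published guarantees for general distributions grow with their variability, or with the numbers of jobs and machines, even against a benchmark that is itself non-clairvoyant~\cite{IMP,MSU,MPUZ}.

Dugois, Fagnon and Lucarelli~\cite{DFL} recently proposed another kind of information. A classifier sorts the jobs into predicted classes, and its \emph{confusion matrix} tells how many jobs of each true class lie in each predicted class. Any individual prediction may be arbitrarily wrong, but the counts are right. They view the predicted classes as queues, and take as a benchmark the best schedule that knows all processing times and respects the order of each queue. On one machine, they show that executing the queues by non-decreasing average processing time is the best non-adaptive rule in expectation, and that adaptivity can gain a factor approaching $4/3$.

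On parallel machines, averages no longer tell what to do. Consider $m$ queues, each with $\nu-1$ jobs of length $0$ and one job of length $1$, in random order. Starting $m-1$ of the unit jobs delays nobody, whereas the last one delays every job that is still waiting. Any order fixed in advance delays $\Omega(\nu)$ jobs on average. The benchmark keeps for the end the queue whose unit job is closest to the back, and delays only about $\nu/m$ jobs. A competitive algorithm must thus control the number of machines taken by long jobs \emph{exactly}. In general it must do so at many time scales at once, and it cannot see whether a running job is slightly or extremely long.

This raises the question of whether a confusion matrix can replace clairvoyance, up to a constant factor, without preemption and on any number of machines. We show that it can.

\section{Model Definition and Contributions}

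We consider the problem $P||\sum C_j$ with $n$ jobs and $m$ identical machines. There are $K$ classes, and a job $j$ of class $\ell$ has processing time $p_j=\lambda_\ell\in\mathbb{Q}_{\ge0}$. We write $C_j$ for its completion time, and assume that $P=\sum_j p_j>0$. The model is that of~\cite{DFL}, with $m$ machines in place of one.

\medskip\noindent\textbf{Knowledge model.} Let $\R_k$ be the set of jobs predicted to be in class $k$, and let $n_k=|\R_k|$. The scheduler knows these sets, the values $\lambda_\ell$, and the matrix $E$ whose entry $e_{k\ell}$ counts the jobs of true class $\ell$ in $\R_k$. Equivalently, it knows the multiset of processing times of each $\R_k$. It learns the class of a job when the job completes. Before that, it only sees that the job is still running.

\medskip\noindent\textbf{Uncertainty model.} A \textbf{scenario} $\sigma=(\sigma_1,\dots,\sigma_K)$ orders each $\R_k$ into a \emph{queue}. A schedule \emph{pulls} jobs one at a time, each from the front of some queue, and starts each pulled job at once on an idle machine. Several pulls may occur at the same instant, jobs of the same queue may run in parallel, and machines may be left idle. A job of length $0$ also needs an idle machine, and completes immediately. A job that has not been pulled is \emph{waiting}.

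A \textbf{sequence} lists the queues from which the successive jobs are pulled. Its \emph{list schedule} performs each pull as soon as a machine is idle. By induction on the pulls, no schedule with the same sequence starts any job earlier. A \textbf{non-adaptive} algorithm chooses a sequence in advance and executes its list schedule. An \textbf{adaptive} algorithm may base each decision on everything it has observed.

\medskip\noindent\textbf{Performance criterion.} Let $\tilde C^{\mathcal A}_\sigma$ be the sum of completion times of algorithm $\mathcal A$ in scenario $\sigma$. Let $\tilde C^*_\sigma$ be the minimum over all schedules for $\sigma$, chosen with full knowledge of $\sigma$. As in the \textsc{Min-Expectation} problem of~\cite{DFL}, the scenario is uniformly random. We set
\[
 \OPT=\E\big[\tilde C^*_\sigma\big]\ \ge\ P,
\]
and call $\mathcal A$ \textbf{$c$-competitive} if $\E[\tilde C^{\mathcal A}_\sigma]\le c\cdot\OPT$ on every instance. Every adaptive algorithm has expected cost at least $\OPT$, so such an algorithm is also a $c$-approximation for \textsc{Min-Expectation}. Throughout, asymptotic notation hides absolute constants only.

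\medskip\noindent\textbf{Contributions and organization.} Section~\ref{sec.related} reviews related work. In Section~\ref{sec.main}, we give a polynomial-time adaptive algorithm, \CF{}, and prove that it is $O(1)$-competitive (Theorem~\ref{th.main}). The constant is large and we have not tried to reduce it. A scheduler that may choose jobs freely within a predicted class can create the random order itself. For such a scheduler, we determine up to a constant factor the best competitive ratio that any given matrix allows against the unconstrained optimum (Corollary~\ref{cor.value}). We also treat classes that are intervals of processing times (Corollary~\ref{cor.intervals}). In Section~\ref{sec.nonadaptive}, we prove that the gap between non-adaptive and adaptive algorithms is $\Theta(m)$ (Theorem~\ref{th.gap}), and that the rules based on averages lose $\Omega(\sqrt n)$ on two machines (Remark~\ref{rem.mincost}). Appendix~\ref{app.needed} shows that Theorem~\ref{th.main} fails for worst-case scenarios, and fails if the matrix may be wrong about a single job.

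\section{Related Work}\label{sec.related}

With known processing times, the Shortest Processing Time (SPT) rule solves $P||\sum C_j$~\cite{CMM}. With unknown processing times and preemption, Round-Robin is $2$-competitive~\cite{MPT}, and predictions of the lengths or of the order of the jobs can improve on it~\cite{LM,PSK}. Constant ratios are also known under precedence constraints~\cite{GGKS}. The closest result of this kind is due to Lassota et al.~\cite{LLMS}, who obtain a constant ratio for chains of unknown jobs when the total weight of each chain is given. These algorithms share the machines by preemption.

In stochastic scheduling, processing times are independent with known distributions, and the benchmark is the best adaptive policy. M\"ohring et al.~\cite{MSU} give guarantees that grow with the squared coefficient of variation, and index policies cannot avoid a dependence on it~\cite{EFMM}. Im et al.~\cite{IMP} give an $O(\log^2 n+m\log n)$-approximation for arbitrary distributions. For Bernoulli jobs, Gupta et al.~\cite{GMZ} obtain the ratio $\sqrt m$ up to factors polylogarithmic in $n$, and Antoniadis et al.~\cite{AHSU} obtain $O(\log n)$ in quasi-polynomial time. Hwang~\cite{Hwang} gives a quasi-polynomial approximation scheme and a polynomial-time $m$-approximation for such jobs. Computing the optimal expected cost is \#P-hard~\cite{MPUZ}. Our model is incomparable with this one, since the processing times in a queue are drawn \emph{without} replacement. Our theorem therefore does not give a constant approximation for independent jobs. It shows that with exact counts a constant is attainable, and against a benchmark that sees the realization.

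For confusion matrices, Dugois et al.~\cite{DFL} analyze on one machine the non-adaptive rule \textsc{Min-Cost}, which executes whole queues by non-decreasing average. They also give an optimal dynamic program for \textsc{Min-Expectation}, with $n^{O(K^2)}$ states. Their lower bound of $4/3$ on the adaptivity gap uses a policy, \textsc{Half-and-Check}, for queues that contain a single large job.

We borrow three ideas. Emptying a queue once its long jobs have been seen comes from \textsc{Half-and-Check}. Treating the long jobs that block machines separately from the volume of the short jobs is central in~\cite{GMZ,IMP}. Geometrically growing phases are a standard tool for min-sum objectives~\cite{HSSW}.

\section{A Constant-Competitive Adaptive Algorithm}\label{sec.main}

\begin{theorem}\label{th.main}
There is an absolute constant $c$ such that, for every number of machines, every confusion matrix and all processing times, the randomized adaptive algorithm \CF{} has expected cost at most $c\cdot\OPT$. Its expected running time is polynomial in $n$ and in the encoding length of the instance.
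\end{theorem}

The algorithm follows a \emph{plan}, which gives for each time scale a budget on the number of waiting jobs. Each plan has an explicit value. We show that some plan has value $O(\OPT)$ (Lemma~\ref{lem.plan}), and then that any plan can be executed at an expected cost proportional to its value.

We use two standard inequalities. By \emph{Chernoff's bound}~\cite{MU}, a sum $X$ of independent Bernoulli variables with mean $\mu=\E[X]$ satisfies $\Prob(X\le\mu/2)\le e^{-\mu/8}$. By \emph{Harris's inequality}~\cite{EPW,Harris}, if $A$ and $B$ are bounded functions of finitely many independent real random variables, with $A$ non-increasing and $B$ non-decreasing in each variable, then $\E[AB]\le\E[A]\,\E[B]$.

\subsection{Plans}

Let $I$ be the least integer with $64^I\ge n$, and let $t_i=64^iP/n$ for $0\le i\le I$. Thus $P\le t_I<64P$. A job is \emph{$i$-long} if $p_j>t_i$, and \emph{$i$-short} otherwise. Let $h_{k,i}$ be the number of $i$-long jobs in $\R_k$, and let $H_i=\sum_k h_{k,i}$. These numbers are known from the matrix, and $H_I=0$.

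Suppose that we hold back the last fraction $y_k\in[0,1]$ of each queue $\R_k$. On average, the number of machines not taken by $i$-long jobs is then
\[
 F_i(y)=m-\sum_k h_{k,i}(1-y_k).
\]
The suffix of $\R_k$ has about $n_ky_k$ jobs. It needs to be held only if it contains an $i$-long job, which has probability about $\min\{1,h_{k,i}y_k\}$. We measure the number of held jobs by the convex function
\[
 \Phi_i(y)=\sum_k\varphi_{k,i}(y_k),\qquad\text{where}\quad \varphi_{k,i}(a)=n_k\int_0^a\min\{1,h_{k,i}v\}\,dv\quad(a\ge0).
\]
Direct integration gives
\begin{equation}\label{eq.phi}
 \tfrac12\,n_ka\min\{1,h_{k,i}a\}\ \le\ \varphi_{k,i}(a)\ \le\ \min\big\{n_ka,\ \tfrac12\,n_kh_{k,i}a^2\big\}.
\end{equation}
For $0\le f\le m$, define
\[
 B_i(f)=\min\big\{\Phi_i(y):\ y\in[0,1]^K,\ F_i(y)\ge f\big\}.
\]
We always choose minimizers with $y_k=0$ when $h_{k,i}=0$. The function $B_i$ is convex and non-decreasing. For $s\ge i$ we have $\Phi_s\le\Phi_i$ and $F_s\ge F_i$, hence $B_s\le B_i$.

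The next lemma attaches a price $\beta$ to a free machine.

\begin{lemma}\label{lem.price}
Let $0<f\le m$ and let $y$ attain $B_i(f/2)$. There is $\beta\ge0$ such that:
\begin{enumerate}
\item[(a)] $\beta f\le 2B_i(f)$;
\item[(b)] $\beta F_i(z)\le\Phi_i(z)+B_i(f)$ for all $z\in[0,1]^K$;
\item[(c)] $n_ky_k\le\beta$ whenever $h_{k,i}y_k<1$.
\end{enumerate}
\end{lemma}
\begin{proof}
The program defining $B_i(f/2)$ is convex, and the all-ones vector satisfies its constraint strictly. So there is a Lagrange multiplier $\beta\ge0$ such that $y$ minimizes $\Phi_i(z)-\beta(F_i(z)-f/2)$ over $[0,1]^K$, with minimum $B_i(f/2)\ge0$. Hence $\beta(F_i(z)-f/2)\le\Phi_i(z)$ for all $z$. Taking for $z$ a minimizer of $B_i(f)$ gives (a), and then (b) follows. For (c), we may assume $y_k>0$, so that $h_{k,i}\ge1$ and $y_k<1$. The partial derivative in coordinate $k$ vanishes at $y$, that is, $n_kh_{k,i}y_k=\beta h_{k,i}$.
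\end{proof}

\begin{definition}[Plan]
A \emph{plan} is a list $\omega=(\omega_0,\dots,\omega_I)$ of powers of two such that
\[
 \omega_0\ge n,\qquad \omega_i\ge\max\{1,H_i,B_i(1)\}\quad(i\le I),\qquad 32\le\omega_i/\omega_{i+1}\le128\quad(i<I).
\]
It determines the following objects for each $i$.
\begin{itemize}
\item $f_i$ is the largest integer $f\in\{1,\dots,m\}$ with $B_i(f)\le2\omega_i$. The vector $y^i$ attains $B_i(f_i/2)$, and $\beta_i$ is its price from Lemma~\ref{lem.price}.
\item For $i<I$, $U_i$ is a set of queues with at most $\omega_i$ jobs in total that maximizes the total length of its $i$-short jobs. We set $U_I=\emptyset$.
\item $M_i$ is the total length of the $i$-short jobs in the queues outside $U_i$.
\item $\pi_i=\max_{s\ge i}\omega_s/f_s$, and $\pi_{I+1}=0$.
\end{itemize}
The \emph{value} of the plan is
\[
 \val(\omega)=\sum_{i=0}^It_i\omega_i+\sum_{i=0}^I(\pi_i-\pi_{i+1})M_i .
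\]
We write $\val^*$ for the minimum value of a plan.
\end{definition}

The first sum pays for $\omega_i$ jobs waiting during a time $t_i$. The second pays for the short jobs: one unit of work, spread over $f_s$ machines while $\omega_s$ jobs wait, costs $\omega_s/f_s$. So $\pi_i$ bounds the cost of a unit of work done at scale $i$ \emph{or at any later scale}. This will let the algorithm postpone short jobs that are stuck behind long ones.

\subsection{Lower Bound on the Optimum}

\begin{lemma}\label{lem.plan}
We have $\val^*=O(\OPT)$.
\end{lemma}

To prove it, we first show that knowing the scenario does not allow one to hold back long jobs much more cheaply than $\Phi_i$ predicts.

\begin{lemma}\label{lem.suffix}
Consider a uniformly ordered queue of $\nu$ jobs, of which $h\ge1$ are marked. Let $L\in\{0,\dots,\nu\}$ be any random variable, possibly dependent on the order. If the last $L$ positions contain $hy$ marked jobs in expectation, then $\nu y\min\{1,hy\}\le44\,\E[L]$.
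\end{lemma}
\begin{proof}
Assume $y>0$, and set $\alpha=\min\{1,hy\}/8$ and $a=\alpha\nu/(eh)$. For an integer $q\ge1$, let $\mathcal E_q$ be the event that at least $q$ marked jobs lie in the last $\lfloor qa\rfloor$ positions. By a union bound,
\[
 \Prob(\mathcal E_q)\le\binom hq\Big(\frac{qa}{\nu}\Big)^q\le\Big(\frac{eha}{\nu}\Big)^q=\alpha^q .
\]
Let $Y$ be the number of marked jobs in the last $L$ positions. If $Y>L/a$, then $\mathcal E_Y$ occurs. Hence $Y\le L/a+\sum_q q\mathbf 1_{\mathcal E_q}$, and
\[
 hy\le\frac{\E[L]}a+\frac{\alpha}{(1-\alpha)^2}\le\frac{\E[L]}a+4\alpha\le\frac{\E[L]}a+\frac{hy}2 .
\]
Thus $\E[L]\ge ahy/2=\nu y\min\{1,hy\}/(16e)$, and $16e<44$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.plan}]
For each scenario, fix an optimal list schedule. All its jobs complete by time $P$. Let $J_i$ be the longest final segment of its pull order in which every job completes after $t_i$, and let $J_{-1}$ be the set of all jobs. Then $J_{-1}\supseteq J_0\supseteq\dots\supseteq J_I=\emptyset$, and each $J_i$ meets each queue in a suffix. For $i\ge0$, the last job pulled outside $J_i$, if there is one, completes by $t_i$. So all jobs outside $J_i$ start by $t_i$.

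Set $N_0=n$ and $N_i=1+\E\big[|\{j:C_j>t_{i-1}\}|\big]$ for $i\ge1$. Then $N_i\ge\max\{1,H_i,\E[|J_{i-1}|]\}$. Summing geometric series,
\begin{equation}\label{eq.N}
 \sum_it_iN_i\le P+66P+66\,\E\Big[\sum_jC_j\Big]=O(\OPT).
\end{equation}

\medskip\noindent\textbf{Step 1: Long jobs.} Let $G_i$ be $m$ minus the number of $i$-long jobs outside $J_{i-1}$. We claim that $G_i\ge1$. This is clear if no job lies outside $J_{i-1}$. Otherwise $i\ge1$, and the last job pulled outside $J_{i-1}$ completes by $t_{i-1}$. It is therefore $i$-short, and it found an idle machine while all the $i$-long jobs outside $J_{i-1}$ were running. This proves the claim.

Let $g_i=\E[G_i]\in[1,m]$. Let $y_k$ be the expected fraction of the $i$-long jobs of $\R_k$ that lie in $J_{i-1}$, with $y_k=0$ if there is no such job in $\R_k$. Then $F_i(y)=g_i$. Lemma~\ref{lem.suffix} and~\eqref{eq.phi} give $\Phi_i(y)\le44\,\E[|J_{i-1}|]$. Therefore
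\begin{equation}\label{eq.B}
 B_i(1)\le B_i(g_i)\le44N_i .
\end{equation}

\medskip\noindent\textbf{Step 2: Short jobs.} Let $V_i$ be the total length of the $i$-short jobs outside $J_i$, and let $V_{-1}=0$. These sets of jobs increase with $i$. We claim that
\begin{equation}\label{eq.V}
 V_i-V_{i-1}\le2t_iG_i .
\end{equation}
A job $j$ counted in the difference starts by $t_i$ and completes by $2t_i$. For $i=0$ this suffices, since $G_0=m$. For $i\ge1$, the $m-G_i$ jobs that are $i$-long and outside $J_{i-1}$ occupy distinct machines from time $t_{i-1}$ until after $t_i$. We check that $j$ uses none of these machines. If $j\in J_{i-1}$, then $j$ is pulled after those jobs but starts by $t_i$. If $j\notin J_{i-1}$, then $j$ is $(i-1)$-long and starts by $t_{i-1}$, so it is running at time $t_{i-1}$, as they are. Only $G_i$ machines remain for $j$, which proves~\eqref{eq.V}.

\medskip\noindent\textbf{Step 3: The plan.} Let $N'_s$ be the least power of two that is at least $176N_s$, and set
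\[
 \omega_i=\max\Big\{\max_{s\ge i}32^{s-i}N'_s,\ \max_{s\le i}128^{s-i}N'_s\Big\}.
\]
When $i$ increases by one, the term of each fixed $s$ is divided by $32$ or by $128$. Together with~\eqref{eq.B}, this shows that $\omega$ is a plan. By~\eqref{eq.N},
\begin{equation}\label{eq.first}
 \sum_it_i\omega_i\le\sum_st_sN'_s\sum_i2^{-|i-s|}=O(\OPT).
\end{equation}

\medskip\noindent\textbf{Step 4: Its value.} Let $s\ge i$ and $\theta=\omega_s/\omega_i\le1$. By convexity and~\eqref{eq.B},
\[
 B_s(1-\theta+\theta g_i)\le B_s(1)+\theta B_i(g_i)\le\omega_s+\theta\omega_i=2\omega_s .
\]
Since $1-\theta+\theta g_i\ge1$, we get $f_s\ge\lfloor1-\theta+\theta g_i\rfloor\ge\theta g_i/2$. Hence $\pi_i\le2\omega_i/g_i$.

Next, consider the queues containing a job that lies in $J_i$ with probability more than $1/2$. By Lemma~\ref{lem.suffix} with $h=1$, they have at most $176\,\E[|J_i|]\le\omega_i$ jobs in total, and there is no such queue for $i=I$. They thus form a candidate for $U_i$. Every $i$-short job of another queue is counted in $V_i$ with probability at least $1/2$, so $M_i\le2\,\E[V_i]$. As $\pi_i$ is non-increasing, summation by parts and~\eqref{eq.V} yield
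\[
 \sum_i(\pi_i-\pi_{i+1})M_i\le2\sum_i\pi_i\,\E[V_i-V_{i-1}]\le4\sum_i\pi_it_ig_i\le8\sum_it_i\omega_i .
\]
The lemma follows from~\eqref{eq.first}.
\end{proof}

\subsection{The \CF{} Algorithm}

The algorithm first computes a plan $\omega$ of minimum value (see Appendix~\ref{app.time}). For each queue $\R_k$, it then draws $n_k$ independent uniform numbers in $(0,1)$ and attaches them to the positions of the queue, in decreasing order from front to back. The \emph{label} $u_j$ of job $j$ is the number attached to its position. Since the scenario is uniform, the labels $u_1,\dots,u_n$ are independent and uniform.

There is one phase for each $i=0,\dots,I$. A queue is \emph{protected} in phase $i$ if it belongs to $U_s$ for some $s\ge i$. The \emph{threshold} of $\R_k$ in phase $i$ is
\[
 x_{k,i}=\begin{cases}
 1&\text{if $\R_k$ is protected in phase $i$,}\\[2pt]
 \min\big\{1,\ \max_{s\ge i}2^{s-i+2}\,y^s_k\big\}&\text{otherwise,}
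 \end{cases}
\]
and we set $x_{k,-1}=1$. The factor $2^{s-i+2}$ is a safety margin. It grows with $s-i$ because blocking the machines with $s$-long jobs is more costly in an earlier phase. The thresholds are non-increasing in $i$, and $x_{k,I}=0$. The queue $\R_k$ is \emph{sparse} in phase $i$ if it is not protected and $h_{k,i}x_{k,i}<1$. All these notions depend only on the plan.

\begin{algorithm}[htbp]
\caption{\CF}
\begin{algorithmic}[1]
\State Compute a plan of minimum value and draw the labels
\For{$i=0,\dots,I$}
 \State \textbf{Cut:} for each $k$, pull the waiting jobs of $\R_k$ whose label exceeds $x_{k,i}$
 \State \textbf{Wait:} pull nothing during $t_i$ time units
 \State \textbf{Flush:} empty each sparse queue in which no $i$-long job is waiting
\EndFor
\end{algorithmic}
\end{algorithm}

In the cut and flush steps, each job is pulled as soon as a machine is idle, and the step ends with its last pull. The flush step uses only available information. After the wait, every running job is known to be $i$-long and every completed job has revealed its class. The algorithm can thus count the $i$-long jobs pulled from $\R_k$ and compare the count with $h_{k,i}$.

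Call $\R_k$ \emph{clear} in phase $i$ if it is sparse in phase $i$ and all its $i$-long jobs have labels above $x_{k,i}$. A clear queue stays clear in later phases. By induction on $i$, for every $j\in\R_k$,
\begin{equation}\label{eq.state}
 j\text{ is waiting after phase }i\iff u_j\le x_{k,i}\text{ and $\R_k$ is not clear in phase $i$.}
\end{equation}
In particular, an $i$-long job of $\R_k$ has been pulled by the end of phase $i$ if and only if its label exceeds $x_{k,i}$. No job is waiting after phase $I$.

\subsection{Analysis}

We bound in turn the number of waiting jobs, the number of free machines, and the length of a phase.

The first bound is the delicate one. The vector $y^s$ was chosen so that few suffixes contain an $s$-long job. In an earlier phase $i$, however, the algorithm cannot tell $s$-long jobs from other $i$-long jobs, and it holds every suffix that contains either kind. We use the price $\beta_s$ to charge these additional suffixes to the budget $\omega_i$.

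\begin{lemma}\label{lem.waiting}
For all $i$ and $k$, we have $n_ky^i_k\le4\omega_i$ and $n_kx_{k,i}\le16\omega_i$. The expected number of jobs waiting after phase $i$ is $O(\omega_i)$.
\end{lemma}
\begin{proof}
For every $s$ we have $\Phi_s(y^s)\le B_s(f_s)\le2\omega_s$, and $\beta_s\le4\omega_s$ by Lemma~\ref{lem.price}(a). If $h_{k,s}y^s_k\ge1$, then $n_ky^s_k\le2\varphi_{k,s}(y^s_k)\le4\omega_s$ by~\eqref{eq.phi}. Otherwise $n_ky^s_k\le\beta_s\le4\omega_s$ by Lemma~\ref{lem.price}(c). Since $\omega_s\le32^{i-s}\omega_i$ for $s\ge i$, we get $n_kx_{k,i}\le16\omega_i$ for an unprotected queue. A protected queue has at most $\omega_i$ jobs.

We turn to the last claim. The protected queues have at most $\sum_{s\ge i}\omega_s\le2\omega_i$ jobs in total. Let $z$ attain $B_i(1)$, so that $\Phi_i(z)\le\omega_i$ and $F_i(z)\ge1$. If $z_k\ge1/2$, then $h_{k,i}\ge1$ and $\varphi_{k,i}(z_k)\ge n_k/8$. So such queues have at most $8\omega_i$ jobs in total. It remains to treat the set $T$ of indices of the unprotected queues with $z_k<1/2$.

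Fix $s\ge i$, and write $d=s-i$ and $b=2^{d+2}$. We have
\[
 \sum_{k\in T}(h_{k,i}-h_{k,s})\le2\sum_k(h_{k,i}-h_{k,s})(1-z_k)=2\big(F_s(z)-F_i(z)\big)\le2F_s(z).
\]
By Lemma~\ref{lem.price}(b), $\beta_sF_s(z)\le\Phi_s(z)+2\omega_s\le3\omega_i$. Hence
\begin{equation}\label{eq.medium}
 \beta_s\sum_{k\in T}(h_{k,i}-h_{k,s})\le6\omega_i .
\end{equation}
We claim that for each $k$, with $y=y^s_k$,
\begin{equation}\label{eq.cases}
 \varphi_{k,i}(by)\le2\cdot4^db^2\,\varphi_{k,s}(y)+4^{-d}\,b\,\beta_s\,(h_{k,i}-h_{k,s}).
\end{equation}
We may assume $y>0$, so that $h_{k,s}\ge1$. There are three cases, each using~\eqref{eq.phi}.
\begin{description}
\item[Case 1: $h_{k,s}y\ge1$.] Then $\varphi_{k,i}(by)\le bn_ky\le2b\,\varphi_{k,s}(y)$.
\item[Case 2: $h_{k,s}y<1$ and $h_{k,i}\le2\cdot4^dh_{k,s}$.] Then $\varphi_{k,i}(by)\le\frac12n_kh_{k,i}b^2y^2\le2\cdot4^db^2\varphi_{k,s}(y)$.
\item[Case 3: $h_{k,s}y<1$ and $h_{k,i}>2\cdot4^dh_{k,s}$.] Then $h_{k,i}-h_{k,s}\ge4^d$, and Lemma~\ref{lem.price}(c) gives $\varphi_{k,i}(by)\le bn_ky\le b\beta_s$.
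\end{description}
Summing~\eqref{eq.cases} over $T$ and using~\eqref{eq.medium}, we obtain
\[
 \sum_{k\in T}\varphi_{k,i}\big(2^{d+2}y^s_k\big)\le64\cdot16^d\omega_s+24\cdot2^{-d}\omega_i\le88\cdot2^{-d}\omega_i .
\]
Summing over $s\ge i$ gives $\sum_{k\in T}\varphi_{k,i}(x_{k,i})\le176\,\omega_i$.

Finally, let $k\in T$. By~\eqref{eq.state}, an $i$-short job of $\R_k$ is still waiting only if its label is at most $x_{k,i}$. When $h_{k,i}x_{k,i}<1$, the same must also hold for some $i$-long job of $\R_k$. By independence, this has probability at most $x_{k,i}\min\{1,h_{k,i}x_{k,i}\}$. So the expected number of waiting jobs in $\R_k$ is at most $h_{k,i}+2\varphi_{k,i}(x_{k,i})$. The sum over $T$ is at most $H_i+352\,\omega_i=O(\omega_i)$.
\end{proof}

For $s\ge i$, let $\Gamma_{i,s}$ be $m$ minus the number of $s$-long jobs pulled by the end of phase $i$. This integer may be negative. It is non-decreasing in $s$, and $\Gamma_{i,I}=m$. Write $\Gamma_i=\Gamma_{i,i}$ and $Z_i=\max\{0,-\Gamma_i\}$. If $\R_k$ is sparse in phase $i$, define $\Gamma_i^{(k)}\le\Gamma_i$ in the same way, but counting all $i$-long jobs of $\R_k$ as pulled. It does not depend on the labels of $\R_k$.

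\begin{lemma}\label{lem.free}
For all $s\ge i$:
\begin{enumerate}
\item[(a)] $\Prob(\Gamma_{i,s}\le0)\le\exp(-2^{s-i}/4)$;
\item[(b)] $\E[Z_i^2]\le3$;
\item[(c)] $\E\big[1/\max\{1,\Gamma\}\big]\le8/f_i$, both for $\Gamma=\Gamma_i$ and for $\Gamma=\Gamma^{(k)}_i$ with $\R_k$ sparse in phase $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Q=\{k:x_{k,i}<1\}$, $\Delta=\sum_{k\in Q}h_{k,s}-m$ and $b=2^{s-i+2}$. Let $X$ count the $s$-long jobs of the queues $\R_k$, $k\in Q$, whose label is at most $x_{k,i}$. Then $\Gamma_{i,s}=X-\Delta$, and $X$ is a sum of independent Bernoulli variables. Since $f_s/2\le F_s(y^s)\le-\Delta+\sum_{k\in Q}h_{k,s}y^s_k$, we have
\begin{equation}\label{eq.mean}
 \E[X]\ge b\sum_{k\in Q}h_{k,s}y^s_k\ge b\,(\Delta+f_s/2).
\end{equation}
If $\Delta<0$, then $\Gamma_{i,s}\ge1$ always. If $\Delta\ge0$, Chernoff's bound gives
\[
 \Prob(\Gamma_{i,s}\le0)=\Prob(X\le\Delta)\le\exp\big(-b(\Delta+1/2)/8\big).
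\]
This proves (a). From now on take $s=i$, so that $b=4$. We have $Z_i=0$ if $\Delta<0$, and $\E[Z_i^2]\le\Delta^2e^{-\Delta/2}\le3$ otherwise. This proves (b).

For (c), note that a sparse queue $\R_k$ has $k\in Q$: its threshold is below $1/h_{k,i}$ if $h_{k,i}\ge1$, and is $0$ otherwise. It contributes less than $1$ to $\E[X]$. So in both cases $\Gamma=X'-\Delta$, where $X'$ is a sum of independent Bernoulli variables with $\E[X']\ge\E[X]-1$. If $f_i\le4$ or $\Delta\le-f_i/4$, then $\max\{1,\Gamma\}\ge f_i/4$ always. Otherwise $a=\Delta+f_i/2$ satisfies $a>f_i/4>1$, and $\E[X']\ge4a-1\ge2a$ by~\eqref{eq.mean}. Thus $\Prob(\Gamma<f_i/2)=\Prob(X'<a)\le e^{-f_i/16}$. The expectation in (c) is then at most $2/f_i+e^{-f_i/16}\le8/f_i$.
\end{proof}

Let $D_i$ be the length of phase $i$, and let $\Lambda_i$ be the total length of the $i$-short jobs pulled in it.

\begin{lemma}\label{lem.length}
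We have $D_i\le t_i\Xi_i+\Lambda_i/\max\{1,\Gamma_i\}$, where $\Xi_i$ is a bounded function of the labels, non-decreasing in each of them, with $\E[\Xi_i]=O(1)$.
\end{lemma}
\begin{proof}
Let $S$ be the least $s\ge i$ with $\Gamma_{i,s}\ge1$, and set $\Xi_i=2+64^{S-i}(1+Z_i)$. Each $\Gamma_{i,s}$ is non-increasing in the labels, so $\Xi_i$ is non-decreasing. By Lemma~\ref{lem.free}(a), $\Prob(S-i>d)\le\exp(-2^d/4)$ for all $d\ge0$, hence $\E[64^{2(S-i)}]=O(1)$. Lemma~\ref{lem.free}(b) and the Cauchy--Schwarz inequality give $\E[\Xi_i]=O(1)$.

Set aside the first $t_i$ time units of the phase and the wait step, which account for at most $2t_i$. During the remaining time, all machines are busy and no $i$-short job from an earlier phase is running. At most $m-\Gamma_{i,S}$ machines run $S$-long jobs. So at least $\Gamma_{i,S}$ machines run either $i$-short jobs pulled in phase $i$, or jobs with length in $(t_i,t_S]$. The number of jobs of the latter kind pulled by the end of the phase is $\Gamma_{i,S}-\Gamma_i\le\Gamma_{i,S}(1+Z_i)$. The remaining time is therefore at most $\Lambda_i/\Gamma_{i,S}+t_S(1+Z_i)$. We conclude with $\Gamma_{i,S}\ge\max\{1,\Gamma_i\}$.
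\end{proof}

It remains to multiply the length of a phase by the number of waiting jobs. These quantities are dependent, but small labels both increase the number of waiting jobs and leave more machines free. Harris's inequality therefore applies.

\begin{proof}[Proof of Theorem~\ref{th.main}]
Let $W_i$ be the number of jobs waiting at the start of phase $i$. By Lemma~\ref{lem.waiting}, and since $\omega_0\ge n$ and $\omega_{i-1}\le128\omega_i$,
\begin{equation}\label{eq.W}
 \E[W_i]=O(\omega_i)\qquad\text{and}\qquad n_kx_{k,i-1}=O(\omega_i)\quad\text{for all }k.
\end{equation}
The sum of the start times is at most $\sum_iW_iD_i$. By Lemma~\ref{lem.length},
\begin{equation}\label{eq.cost}
 \sum_jC_j\le P+\sum_it_iW_i\Xi_i+\sum_i\frac{W_i\Lambda_i}{\max\{1,\Gamma_i\}} .
\end{equation}
We have $P=nt_0\le t_0\omega_0$. By~\eqref{eq.state}, $W_i$ is non-increasing in each label, so Harris's inequality gives $\E[W_i\Xi_i]=O(\omega_i)$. The first two terms of~\eqref{eq.cost} thus have expectation $O(\sum_it_i\omega_i)$.

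For the last term, fix a phase $i$ and an $i$-short job $j\in\R_k$. Let $W'$ be the number of jobs waiting in the other queues at the start of phase $i$, plus the number of jobs of $\R_k$ with label at most $x_{k,i-1}$. Then $W'\ge W_i$, and $W'$ is non-increasing in each label. By~\eqref{eq.state}, its first part does not depend on the labels of $\R_k$. Also by~\eqref{eq.state}, if $j$ is pulled in phase $i$, then one of the following two events occurs.
\begin{description}
\item[Event 1: $x_{k,i}<u_j\le x_{k,i-1}$.] Condition on $u_j$, which determines this event. By~\eqref{eq.W}, the conditional mean of $W'$ is at most $\E[W_i]+n_kx_{k,i-1}+1=O(\omega_i)$. Since $j$ is $i$-short, $\Gamma_i$ does not depend on $u_j$. Apply Harris's inequality to $W'$ and $1/\max\{1,\Gamma_i\}$ as functions of the other labels. With Lemma~\ref{lem.free}(c), the conditional mean of $W_i/\max\{1,\Gamma_i\}$ is $O(\omega_i/f_i)$.
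\item[Event 2: $i$ is the first phase in which $\R_k$ is clear.] This requires $\R_k$ to be sparse in phase $i$. The event is determined by the labels of the $(i-1)$-long jobs of $\R_k$, or of its $0$-long jobs if $i=0$. Condition on these labels. There are $O(\omega_i)$ of them by the definition of a plan, so the conditional mean of $W'$ is again $O(\omega_i)$. The variable $\Gamma_i^{(k)}\le\Gamma_i$ does not depend on them. Apply Harris's inequality to $W'$ and $1/\max\{1,\Gamma_i^{(k)}\}$. With Lemma~\ref{lem.free}(c), the conditional mean of $W_i/\max\{1,\Gamma_i\}$ is again $O(\omega_i/f_i)$.
\end{description}
Let $\tau_j\le I$ be the first phase $i$ in which $j$ is $i$-short and $\R_k$ is not protected. Neither event can occur in a phase where $\R_k$ is protected, so only the phases $i\ge\tau_j$ matter. For these, $\omega_i/f_i\le\pi_{\tau_j}$. Moreover, each of the two events occurs for at most one value of $i$. Summing over all phases, job $j$ therefore contributes $O(p_j\pi_{\tau_j})$ to the expectation of the last term of~\eqref{eq.cost}. Finally,
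\[
 \sum_jp_j\pi_{\tau_j}=\sum_i(\pi_i-\pi_{i+1})\sum_{j:\,\tau_j\le i}p_j\le\sum_i(\pi_i-\pi_{i+1})M_i ,
\]
because a job with $\tau_j\le i$ is $i$-short and its queue is not in $U_i$.

The expected cost is thus $O(\val^*)$, which is $O(\OPT)$ by Lemma~\ref{lem.plan}. The running time is analyzed in Appendix~\ref{app.time}.
\end{proof}

\subsection{The Value of a Classifier}

Since no algorithm has expected cost below $\OPT$, the proof also shows that $\val^*=\Theta(\OPT)$. This has a consequence in which neither queues nor random scenarios appear.

Suppose that the scheduler may start any waiting job. An adversary, who knows the algorithm but not its random bits, assigns the true classes subject to the matrix $E$. The unconstrained clairvoyant optimum, denoted by $\SPT$, does not depend on this assignment. For given $E$, $\lambda$ and $m$, let $\rho$ be the infimum, over all randomized non-preemptive algorithms, of the worst-case expected cost divided by $\SPT$.

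\begin{corollary}\label{cor.value}
For every instance, $\rho=\Theta(\val^*/\SPT)$, so $\rho$ can be estimated within a constant factor in polynomial time. Shuffling each $\R_k$ and running \CF{} achieves the ratio $O(\rho)$.
\end{corollary}
\begin{proof}
After shuffling, the scenario is uniform whatever the assignment, so the expected cost is $O(\OPT)$. Conversely, run any algorithm on a uniformly random assignment. Each job it starts is then a uniform draw without replacement from its predicted class. Equivalently, we may draw a uniform scenario $\sigma$ and give the $r$-th job started from $\R_k$ the class of the $r$-th job of $\sigma_k$. The resulting schedule is feasible for $\sigma$, so its expected cost is at least $\OPT$. Hence $\rho\ge\OPT/\SPT$, and both claims follow.
\end{proof}

The jobs of a true class need not have identical lengths. In particular, the ratio stays constant when the classes are intervals between consecutive powers of two.

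\begin{corollary}\label{cor.intervals}
If each job of class $\ell$ has a fixed unknown length in $[\lambda_\ell/\gamma,\lambda_\ell]$, where $\gamma\ge1$, then there is an $O(\gamma)$-competitive algorithm.
\end{corollary}
\begin{proof}
When a job completes and reveals its class $\ell$, keep its machine reserved until $\lambda_\ell$ time units after its start. This simulates \CF{} on the instance with lengths rounded up. Multiplying all start times by $\gamma$ turns any schedule of the true instance into a schedule of the rounded one. So rounding increases $\OPT$ by a factor of at most $\gamma$.
\end{proof}

\section{Without Adaptivity}\label{sec.nonadaptive}

The flush step is the only place where the pull order of \CF{} depends on its observations. We now show that removing this step loses a factor $O(m)$, and that every non-adaptive algorithm can lose as much.

\begin{theorem}\label{th.gap}
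For every instance, some sequence has expected cost $O(m)\cdot\OPT$. For every $m\ge2$, there is an instance on which every non-adaptive algorithm has expected cost at least $m/6$ times that of an adaptive algorithm. The worst-case gap between non-adaptive and adaptive algorithms is therefore $\Theta(m)$.
\end{theorem}
\begin{proof}
For the upper bound, run \CF{} without its wait and flush steps. The sequence then depends only on the numbers attached to the positions, which are drawn independently of the scenario.

Fix $s$. By~\eqref{eq.phi}, the queues with $y^s_k\ge1/2$ satisfy $\sum n_ky^s_k\le4\Phi_s(y^s)\le8\omega_s$. A queue with $0<y^s_k<1/2$ contributes more than $1/2$ to $m-F_s(y^s)\le m$. So there are at most $2m$ such queues, and each has $n_ky^s_k\le4\omega_s$ by Lemma~\ref{lem.waiting}. Hence $\sum_kn_ky^s_k\le16m\omega_s$. The expected number of jobs waiting after phase $i$ is now
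\[
 \sum_kn_kx_{k,i}\le2\omega_i+\sum_{s\ge i}2^{s-i+2}\cdot16m\,\omega_s=O(m\omega_i).
\]
Lemmas~\ref{lem.free} and~\ref{lem.length} still hold, with the same proofs. The proof of Theorem~\ref{th.main} applies with $\E[W_i]=O(m\omega_i)$ and with Event~1 alone. It gives expected cost $O(m)\cdot\OPT$, and some outcome of the random numbers yields a fixed sequence that is at least as good.

For the lower bound, take $m$ queues, each with one unit job and $\nu-1$ jobs of length $0$, where $\nu=2m^2$. This is the instance $\mathcal M_{m,\nu-1}$ of~\cite{DFL}, run on $m$ machines. In a fixed sequence, each pull yields a unit job with probability $1/\nu$. With probability at least $1/2$, the last $\nu/2$ pulls thus come after all $m$ unit jobs, and cannot occur before time $1$. The expected cost is at least $\nu/4=m^2/2$.

An adaptive algorithm can pull one job from each non-empty queue in turn, and empty a queue as soon as its unit job appears. It recognizes this job because the job does not complete immediately. All pulls occur at time $0$, except those behind the last unit job to appear, which occur at time $1$. Their number is the minimum of $m$ independent uniform variables on $\{0,\dots,\nu-1\}$, whose mean is $\sum_{r=1}^{\nu}(1-r/\nu)^m\le\nu/(m+1)$. The expected cost is at most $m+\nu/(m+1)\le3m$.
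\end{proof}

\begin{remark}\label{rem.mincost}
Rules based on averages have no guarantee in terms of $m$ alone. Take $m=2$ and an integer $q\ge2$. Let $\R_1$ contain $q^2-1$ jobs of length $0$ and one job of length $2q^2$, and let $\R_2$ contain $2q$ unit jobs. Both \textsc{Min-Cost} and its adaptive version in~\cite{DFL}, which always chooses the smallest remaining average, empty $\R_2$ first. No job of $\R_1$ starts before time $q$, so the cost is at least $q^3$. Emptying $\R_1$ first costs at most $2q^2+q(2q+1)\le5q^2$. The ratio is at least $q/5=\Omega(\sqrt n)$.
\end{remark}

\section{Conclusions and Perspectives}

Under random scenarios, a confusion matrix is as useful as full knowledge of the scenario, up to a constant factor, for non-preemptive scheduling on any number of identical machines. The resulting algorithm makes nearly the best possible use of every classifier, however inaccurate its individual predictions are. It must be adaptive, but it needs only one kind of observation: how many long jobs have left each queue.

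The best constant remains to be found, and we do not know whether a constant is attainable without deliberate idle time. Another direction concerns estimated matrices. By Appendix~\ref{app.needed}, a constant guarantee that tolerates errors in the counts needs either a weaker benchmark or a restriction on the errors. Finally, in the multi-label model suggested in~\cite{DFL}, jobs also have unknown weights. A suffix that avoids the heavy jobs can then be long and yet cheap to hold, so Lemma~\ref{lem.suffix} would have to be replaced.

\appendix

\section{Running Time of \CF{} (Theorem~\ref{th.main})}\label{app.time}

We first compute $B_i(f)$ and a minimizer, for rational $f$. Let $h_{k,i}\ge1$ and fix a price $\beta\ge0$. The minimizers of $\varphi_{k,i}(a)-\beta h_{k,i}a$ over $[0,1]$ are
\[
 \begin{cases}
 a=\beta/n_k&\text{if }\beta<n_k/h_{k,i},\\
 \text{all }a\in[1/h_{k,i},1]&\text{if }\beta=n_k/h_{k,i},\\
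 a=1&\text{if }\beta>n_k/h_{k,i}.
 \end{cases}
\]
Increase $\beta$ from $0$, and at each of the at most $K$ breakpoints raise the tied coordinates to $1$, one after the other. This traces a piecewise linear path of Lagrangian minimizers along which $F_i$ increases to $m$. Its first point with $F_i\ge f$ attains $B_i(f)$. This point is rational and is found in polynomial time.

Given a plan, $f_i$ is then obtained by binary search. The set $U_i$ solves a knapsack problem whose integer weights $n_k$ sum to $n$, which takes $O(Kn)$ arithmetic operations. So the value of a plan is computable in polynomial time.

To find the best plan, enumerate $\omega_0$ over increasing powers of two, and for each of them try the $3^I=O(n)$ choices of the ratios $\omega_i/\omega_{i+1}\in\{32,64,128\}$. Stop once $t_0\omega_0$ exceeds the best value found. By Lemma~\ref{lem.plan}, $\val^*=O(nP)=O(n^2t_0)$, so only $O(\log n)$ values of $\omega_0$ are tried.

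Finally, the algorithm only needs to know how many labels of each queue exceed each threshold. Comparing a uniform number with a rational threshold takes a constant expected number of random bits.

\section{Worst-Case Scenarios and Inexact Matrices}\label{app.needed}

We show that both assumptions of Theorem~\ref{th.main} are needed, already for $m=1$. In both examples there are $K$ queues of $\nu$ jobs, and every job has length $0$ or $1$.

\medskip\noindent\textbf{Worst-case scenarios.} Let each queue contain one unit job. Choose uniformly one of the $K(\nu-1)$ positions that are not last in their queue, and put the unit job of that queue there. In the other queues, put the unit job last. Pulling the zero-length jobs of the other queues, then the chosen queue, then the remaining unit jobs, shows that $\tilde C^*_\sigma\le\nu+K^2$.

Fix the random bits of an algorithm. Until it reaches the chosen position, it behaves as in the scenario where all unit jobs are last. That run visits the $K(\nu-1)$ positions in a fixed order, in which the chosen position has uniform rank. The jobs of this rank or higher complete at time $1$ or later. The expected cost is thus at least $K(\nu-1)/2$. Letting $\nu$ grow, no randomized algorithm has a ratio below $K/2$ in every scenario.

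\medskip\noindent\textbf{Inexact matrices.} Let the whole instance contain a single unit job, in a uniformly random queue, and let the scenario be uniform. The algorithm is told that all jobs have length $0$, which is wrong for one job. As above, the unit job has uniform rank among the $K\nu$ pulls, so the expected cost is at least $K\nu/2$. Pulling its queue last costs at most $\nu$. For some choice of the queue, the ratio is therefore at least $K/2$.

\end{document}
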